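\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cube}{\{0,1\}^{\mathbb{N}}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Hypercontractive Measures on the Discrete Cube with No Cheap
Reduction to the Uniform Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard reduction from a biased product measure to the uniform
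measure multiplies total influences by a factor of the same order as
the log-Sobolev constant of the biased measure. We ask whether every
measure on $\{0,1\}^n$ has such a reduction, and show that the answer
is negative. For every $\epsilon>0$ and all large $n$, we construct an
Ising measure whose log-Sobolev constant is at most $1+\epsilon$ times
that of the uniform measure, and for which every reduction, using any
number of uniform bits, multiplies the total influence of some
coordinate function by $\Omega_\epsilon(n^{1/3}/\log n)$. The bound
persists for maps whose output has only a constant overlap with the
measure. On the other hand, for any measure of full support, the loss
relative to the log-Sobolev constant is at most a factor of $n+6$.
\end{abstract}

\section{Introduction}

\begin{definition}
Let $\mu$ be a probability measure of full support on $\{0,1\}^n$. The
total influence of $f:\{0,1\}^n\to\R$ with respect to $\mu$ is
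\[
I_\mu(f)=\sum_{i=1}^n \E_\mu\big(f(x\oplus e_i)-f(x)\big)^2 .
\]
For functions on $\cube$ with the uniform measure, the same quantity is
denoted by $I(\cdot)$. A reduction from $\mu$ to the uniform measure is
a measurable map $\Phi:\cube\to\{0,1\}^n$ whose value at a uniform point
has law $\mu$.\footnote{Infinitely many input bits are allowed so that
the values of $\mu$ need not be dyadic. Maps defined on a finite cube
are a special case.} Its cost is the least $K$ such that
\[
I(f\circ\Phi)\le K\, I_\mu(f)\qquad\mbox{for all } f:\{0,1\}^n\to\R .
\]
We write $\kappa(\mu)$ for the infimum of the costs of all reductions,
and $\lambda(\mu)$ for the least constant in the log-Sobolev inequality
\[
\Ent_\mu(f^2)\le \frac{\lambda(\mu)}{2}\, I_\mu(f),
\]
where $\Ent (g)=\E[g\log g]-\E[g]\log\E[g]$.
\end{definition}

The log-Sobolev inequality is the infinitesimal form of
hypercontractivity. For the uniform measure it holds with $\lambda=1$,
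and is equivalent to the Bonami-Beckner inequality~\cite{Gross}.
Applying it to $f\circ\Phi$ gives
\begin{equation}\label{Eq:Transfer}
\lambda(\mu)\le\kappa(\mu).
\end{equation}
Thus, a cheap reduction is a proof that $\mu$ is hypercontractive.

Keller~\cite{Keller} showed that for the biased product measure $\mu_p$,
a reduction yields hypercontractive and isoperimetric estimates of the
correct order. His reduction, which goes back to~\cite{BKKKL,FK}, reads
a block of bits as a binary expansion and compares it with a threshold.
For $p\le 1/2$ its cost is $O(p\log(1/p))$~\cite{FK}, and this is also
the order of $\lambda(\mu_p)$~\cite{DSC}. Hence,
inequality~(\ref{Eq:Transfer}) can be reversed for $\mu_p$, up to a
factor independent of $p$ and $n$.

\medskip

We ask whether this is a general principle: \emph{is
$\kappa(\mu)\le C\lambda(\mu)$ for every measure $\mu$, with a universal
constant $C$?} A positive answer would mean that every log-Sobolev
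inequality of the above form follows from the Bonami-Beckner inequality
by a change of variables. The definition leaves much freedom: $\Phi$ may
use any number of bits, need not be computable efficiently, and has to
be Lipschitz only on average. As far as we know, the question has not
been considered before.

Our main result is that the principle fails by a power of $n$. For a map
$\Phi=(\Phi_1,\ldots,\Phi_n)$, let $I(\Phi)=\sum_i I(\Phi_i)$. By an
Ising measure we mean a measure proportional to the exponential of a
quadratic polynomial.

\begin{theorem}\label{Thm:Main}
For every $0<\epsilon\le1$ there is $c_\epsilon>0$ such that for all
sufficiently large $n$, there exists an Ising measure $\mu$ on
$\{0,1\}^n$ with
\[
\lambda(\mu)\le 1+\epsilon\qquad\mbox{and}\qquad
\kappa(\mu)\ge c_\epsilon\frac{n^{1/3}}{\log n}.
\]
Moreover, let $R\ge1$ and $0<\delta\le1$. If $\Phi:\cube\to\{0,1\}^n$
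satisfies $I(\Phi)\le Rn$, and its law is within total variation
distance $1-\delta$ of $\mu$, then
\begin{equation}\label{Eq:Robust}
R\ge c_\epsilon\,\delta^7\,\frac{n^{1/3}}{\log n}.
\end{equation}
\end{theorem}

Since $I_\mu(x_i)=1$, the loss occurs already for the coordinate
functions. In particular, it cannot be avoided by restricting the
definition of the cost to monotone Boolean functions.

The obstruction is geometric. We write $|v|$ for the Euclidean norm, and
$\bar x=2x-(1,\ldots,1)$ for the sign vector of $x\in\{0,1\}^n$. For
$1\le k\le n$, a real matrix $A$ with $n$ columns is called a
\emph{$k$-isometry} if $\frac12|v|\le|Av|\le\frac32|v|$ whenever $v$ has
at most $k$ non-zero coordinates. The next theorem says that a map with
small influences cannot generate many different colorings of low
discrepancy with respect to such a matrix.

\begin{theorem}\label{Thm:Slab}
Let $A$ be a $k$-isometry, let $\rho\ge\sqrt k$, $R\ge1$, and
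$0<\gamma,\delta\le1$. Let $\Phi:\cube\to\{0,1\}^n$ satisfy
$I(\Phi)\le Rn$. Suppose that there is a set $X\subset\{0,1\}^n$ with
$\Pr[\Phi\in X]\ge\delta$, such that every $x\in X$ satisfies
\[
|A\bar x|\le\rho\qquad\mbox{and}\qquad\Pr[\Phi=x]\le2^{-\gamma n}.
\]
Then
\[
R\ge c_\gamma\min\Big(\delta^2\sqrt k,\ \frac{\delta^5n}{\rho^2}\Big),
\]
where $c_\gamma>0$ depends only on $\gamma$.
\end{theorem}

For normalized random sign matrices with $r\le n^{2/3}$ rows,
$\rho=4\sqrt r$, and small constant $\gamma,\delta$, this bound is tight
up to a factor $O(\sqrt{\log n})$; see Section~\ref{Sec:Tight}.

Two simpler results complement Theorem~\ref{Thm:Main}. The first limits
the possible size of the gap.

\begin{proposition}\label{Prop:Upper}
Every measure $\mu$ of full support on $\{0,1\}^n$ satisfies
$\kappa(\mu)\le(n+6)\lambda(\mu)$.
\end{proposition}

The second shows that the ratio $\kappa/\lambda$ is unbounded also for a
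classical model.

\begin{proposition}\label{Prop:SK}
Let $\mu$ be the Sherrington-Kirkpatrick measure with no external field,
at a fixed inverse temperature $0<\theta<1/4$. With probability tending
to one, $\lambda(\mu)\le C_\theta$ and $\kappa(\mu)\ge c_\theta\log n$.
\end{proposition}

Section~\ref{Sec:Reductions} contains the general bounds, namely
Proposition~\ref{Prop:Upper} and Theorem~\ref{Thm:Slab}. The measures of
Theorem~\ref{Thm:Main} and Proposition~\ref{Prop:SK} are treated in
Section~\ref{Sec:Measures}. Earlier work and the remaining questions are
discussed in Section~\ref{Sec:Discussion}.

\section{The Cost of a Reduction}
\label{Sec:Reductions}

In this section, $y$ denotes a uniform point of $\cube$. For a scalar or
vector valued function $F$ on $\cube$, we put
$\Delta_jF(y)=F(y\oplus e_j)-F(y)$, so that
$I(F)=\sum_j\E|\Delta_jF|^2$. Logarithms are natural unless a base is
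indicated.

\subsection{Upper Bound on the Cost of the Standard Reduction}

\begin{proof}[Proof of Proposition~\ref{Prop:Upper}]
Partition $[0,1]$ into intervals $J_x$ of lengths $\mu(x)$, and let
$\Phi(y)=x$ if $\sum_j2^{-j}y_j\in J_x$. Flipping $y_j$ moves this sum
by $2^{-j}$, and hence
\[
\sum_j\Pr[\Phi(y)=x,\ \Phi(y\oplus e_j)\ne x]
\le\sum_{j\ge1}\min(\mu(x),2^{1-j})
\le\mu(x)\Big(3+\log_2\frac1{\mu(x)}\Big).
\]
We may assume that $\E_\mu f=0$. Using $(a-b)^2\le2a^2+2b^2$, we get
\[
I(f\circ\Phi)\le4\,\E_\mu\big[f^2(3+\log_2(1/\mu))\big].
\]
Since $\E_\mu[1/\mu]=2^n$, the variational formula for entropy gives
$\E_\mu[f^2\log(1/\mu)]\le\Ent_\mu(f^2)+n\log2\cdot\E_\mu f^2$. The
log-Sobolev inequality implies the Poincar\'e inequality
$\E_\mu f^2\le\frac14\lambda(\mu)I_\mu(f)$. Therefore,
$I(f\circ\Phi)\le(n+3+2/\log2)\lambda(\mu)I_\mu(f)$.
\end{proof}

\subsection{Lower Bound on the Influences of $\Phi$}

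We now prove Theorem~\ref{Thm:Slab}. The idea is to smooth $\Phi$ by a
small amount of noise. The derivatives of the smoothed map lie close to
the kernel of $A$, where the Euclidean norm is much smaller than the
$\ell_1$ norm, and smoothing does not increase their $\ell_1$ norms on
average. So the smoothed map has small Euclidean derivatives, and a
noisy observation of it carries little information. Yet such an
observation nearly determines $\Phi$, whose entropy is linear in $n$.

We need two standard lemmas. The first is familiar from compressed
sensing~\cite{CRT}.

\begin{lemma}\label{Lem:RIP}
If $A$ is a $k$-isometry, then for every $v\in\R^n$,
\[
|Av|\le\frac32\Big(|v|+\frac{\|v\|_1}{\sqrt k}\Big)
\qquad\mbox{and}\qquad
|v|\le2|Av|+\frac{4\|v\|_1}{\sqrt k}.
\]
\end{lemma}

\begin{proof}
Write $v=v^0+v^1+\cdots$, where $v^0$ consists of the $k$ coordinates of
largest absolute value, $v^1$ of the next $k$, and so on. Then
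$|v^l|\le\|v^{l-1}\|_1/\sqrt k$, so
$\Sigma=\sum_{l\ge1}|v^l|\le\|v\|_1/\sqrt k$. It remains to note that
$|Av|\le\frac32(|v^0|+\Sigma)$ and
$|v|\le2|Av^0|+\Sigma\le2|Av|+4\Sigma$.
\end{proof}

\begin{lemma}\label{Lem:MI}
Let $U:\cube\to\R^n$ be bounded, let $s>0$, and let $G$ be a standard
Gaussian vector independent of $y$. Then the mutual information between
$y$ and $U(y)+sG$ satisfies
\[
\MI(y;U(y)+sG)\le\sum_j\E\min\big(1,|\Delta_jU|^2/s^2\big).
\]
\end{lemma}

\begin{proof}
Let $p_y(w)$ be the density of $U(y)+sG$ given $y$. The mutual
information equals $\int\Ent_y(p_y(w))\,dw$. By the log-Sobolev
inequality for the uniform measure, this is at most
\[
\frac12\sum_j\E\int\big(\sqrt{p_{y\oplus e_j}}-\sqrt{p_y}\big)^2dw
=\sum_j\E\big[1-e^{-|\Delta_jU|^2/(8s^2)}\big]. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Slab}]
Choose $\eta=\eta(\gamma)\in(0,1/2)$ such that Hamming balls of radius
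$\eta n$ contain at most $2^{\gamma n/2}$ points, and set
\[
t=\frac{\eta\delta^2}{256R},\qquad s=\frac{\eta\delta}{32},\qquad
Q=\lceil\sqrt k/s\rceil .
\]
Let $z\in\cube$ have independent coordinates, each equal to $1$ with
probability $t$, and let $TF(y)=\E_zF(y\oplus z)$. The operator $T$
commutes with each $\Delta_j$, and multiplies the Fourier-Walsh
coefficient $\hat F(S)$ by $(1-2t)^{|S|}$. Since
$I(F)=4\sum_S|S||\hat F(S)|^2$, we have
\begin{equation}\label{Eq:Noise}
I(TF)\le\frac1t\,\E|F|^2\qquad\mbox{and}\qquad
\E|F(y\oplus z)-F(y)|^2\le t\,I(F).
\end{equation}

\medskip\noindent\emph{Step 1: Truncation.}
For $\ell\ge0$, let $\xi(y)$ be the indicator of the event that
$\Phi(y)$ is within Hamming distance $\ell$ of $X$. If $\ell$ is uniform
in $[0,\rho\sqrt k]$, then $\Delta_j\xi(y)\ne0$ with probability at most
$\|\Delta_j\Phi(y)\|_1/(\rho\sqrt k)$. As
$\sum_j\E\|\Delta_j\Phi\|_1=I(\Phi)$, we can fix $\ell\le\rho\sqrt k$
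such that
\begin{equation}\label{Eq:Xi}
I(\xi)\le\frac{Rn}{\rho\sqrt k}\le\frac{Rn}{k}.
\end{equation}
If $\xi(y)=1$, then $\bar\Phi(y)=\bar x+v$, where $x\in X$,
$\|v\|_1\le2\rho\sqrt k$, and $|v|\le2\sqrt\ell\le2\rho$. By
Lemma~\ref{Lem:RIP}, the function $F=\xi\cdot\bar\Phi$ therefore
satisfies
\[
|AF(y)|\le7\rho\qquad\mbox{for all } y.
\]
Let $Z=(z^1,\ldots,z^Q)$ consist of independent copies of $z$, let $G$
be a standard Gaussian vector, with $y,Z,G$ independent, and define
\[
U(y)=\frac1Q\sum_{q=1}^QF(y\oplus z^q),\qquad W=U(y)+sG .
\]
We shall estimate $\MI(y;W\mid Z)$ from both sides.

\medskip\noindent\emph{Step 2: Upper bound on the information.}
Write $\Delta_jF=B_j+B_j'$, where
$B_j=\Delta_jF\cdot1_{\{\Delta_j\xi=0\}}$. If $\Delta_j\xi(y)\ne0$, then
one of $F(y),F(y\oplus e_j)$ is zero, so $|AB'_j(y)|\le7\rho$. Thus,
\[
\sum_j\E\|B_j\|_1\le2Rn,\qquad\sum_j\E|B_j|^2\le4Rn,\qquad
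\sum_j\E|AB_j'|\le\frac{7Rn}{\sqrt k},
\]
where the last bound uses~(\ref{Eq:Xi}). We apply Lemma~\ref{Lem:RIP} to
the vector $TB_j(y)$. Since $ATB_j=\Delta_jTAF-TAB'_j$, we obtain
\[
|TB_j|\le2|\Delta_jTAF|+b_j,\qquad\mbox{where}\quad
b_j=2|TAB_j'|+\frac{4\|TB_j\|_1}{\sqrt k}.
\]
By~(\ref{Eq:Noise}) and the convexity of norms,
\begin{equation}\label{Eq:TwoSums}
\sum_j\E|\Delta_jTAF|^2\le\frac{49\rho^2}{t}
\qquad\mbox{and}\qquad
\sum_j\E b_j\le\frac{22Rn}{\sqrt k}.
\end{equation}

Let $\mathcal B_j$ be the event that $\Delta_j\xi(y\oplus z^q)\ne0$ for
some $q$. By~(\ref{Eq:Xi}), $\sum_j\Pr[\mathcal B_j]\le QRn/k$. Outside
$\mathcal B_j$ we have $\Delta_jU=TB_j+N_j$, where
\[
N_j=\frac1Q\sum_{q=1}^Q\big(B_j(y\oplus z^q)-TB_j(y)\big).
\]
Given $y$, these summands are independent and centered, so
$\sum_j\E|N_j|^2\le4Rn/Q$. For $a,b,c\ge0$ we have
$\min(1,(a+b+c)^2)\le3(a^2+b^2+c)$, and hence
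\[
\min\Big(1,\frac{|\Delta_jU|^2}{s^2}\Big)\le1_{\mathcal B_j}
+\frac{3|N_j|^2}{s^2}+\frac{12|\Delta_jTAF|^2}{s^2}+\frac{3b_j}{s}.
\]
We apply Lemma~\ref{Lem:MI} for each value of $Z$ and average.
Using~(\ref{Eq:TwoSums}) and $\sqrt k/s\le Q\le2\sqrt k/s$, we get
\begin{equation}\label{Eq:MIUpper}
\MI(y;W\mid Z)\le\frac{QRn}{k}+\frac{12Rn}{Qs^2}
+\frac{588\rho^2}{ts^2}+\frac{66Rn}{s\sqrt k}
\le\frac{80Rn}{s\sqrt k}+\frac{588\rho^2}{ts^2}.
\end{equation}

\medskip\noindent\emph{Step 3: Lower bound on the information.}
Let $\chi$ be the indicator of the set $\{\xi=1,\ T\xi\le\delta/4\}$.
The eigenvalues of $T$ are non-negative and $\chi\le\xi$, so
\[
(\E\chi)^2\le\E[\chi\cdot T\chi]\le\E[\chi\cdot T\xi]
\le\frac\delta4\,\E\chi .
\]
Thus $\E\chi\le\delta/4$, and with probability at least $3\delta/4$ we
have $\Phi(y)\in X$ and $T\xi(y)>\delta/4$. Put
$m=\frac1Q\sum_q\xi(y\oplus z^q)$. For each such $y$, Chebyshev's
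inequality gives
\[
\Pr[m<\delta/8\mid y]\le\frac{4}{Q\,T\xi(y)}\le\frac{16s}{\delta}
\le\frac12 .
\]
Next, write $U(y)=m\bar\Phi(y)+V$, where
\[
V=\frac1Q\sum_q\xi(y\oplus z^q)
\big(\bar\Phi(y\oplus z^q)-\bar\Phi(y)\big).
\]
By~(\ref{Eq:Noise}) applied to $\Phi$, we have $\E\|V\|_1\le2tRn$, so
$\Pr[\|V\|_1>16tRn/\delta]\le\delta/8$. Finally,
$\Pr[\|G\|_1\le2n]\ge1/2$. Altogether, with probability at least
$(\frac{3\delta}8-\frac\delta8)\cdot\frac12=\frac\delta8$,
\[
\Phi(y)\in X,\qquad m\ge\frac\delta8,\qquad
\|V+sG\|_1\le\frac{16tRn}{\delta}+2sn=\frac{\eta\delta n}{8}.
\]
The sign of $W_i$ can differ from $\bar\Phi_i(y)$ only if
$|V_i+sG_i|\ge m$. Consequently, the event
\[
\mathcal E=\{\Phi(y)\in X,\mbox{ and the signs of $W$ and $\bar\Phi(y)$
differ in at most $\eta n$ places}\}
\]
has probability at least $\delta/8$.

If $y$ is replaced by a copy independent of $(W,Z)$, then the
probability of $\mathcal E$ is at most
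$2^{\gamma n/2}\cdot2^{-\gamma n}$. Since $y$ and $Z$ are independent,
$\MI(y;W\mid Z)=\MI(y;(W,Z))$ is the relative entropy between these two
joint laws. The data processing inequality, applied to $1_{\mathcal E}$,
yields
\begin{equation}\label{Eq:MILower}
\MI(y;W\mid Z)\ge\frac\delta8\cdot\frac{\gamma n\log2}{2}-\log2 .
\end{equation}
We compare~(\ref{Eq:MIUpper}) with~(\ref{Eq:MILower}) and substitute the
values of $s$ and $t$. As $\log2\le Rn/(s\sqrt k)$, this gives
\[
\delta n\le C_\gamma R\Big(\frac{n}{\delta\sqrt k}
+\frac{\rho^2}{\delta^4}\Big),
\]
and the theorem follows.
\end{proof}

\subsection{Tightness of the Lower Bound}
\label{Sec:Tight}

There is a constant $C_0\ge1$ such that an $r\times n$ matrix with
independent uniform entries $\pm1/\sqrt r$ is a $k$-isometry with
probability $1-o(1)$ whenever $r\ge C_0k\log n$~\cite{BDDW}. For such a
matrix, with $r\le n^{2/3}$, $\rho=4\sqrt r$, and constant
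$\gamma,\delta$, Theorem~\ref{Thm:Slab} gives $R\ge c\sqrt{r/\log n}$.
The following proposition nearly matches this bound. Its construction is
based on the projection method of Rothvoss~\cite{Rothvoss}.

\begin{proposition}\label{Prop:Tight}
Let $n$ be large, let $1\le r\le n^{2/3}$, and let $A$ be an $r\times n$
matrix with columns of norm at most $1$. There are a map $\Phi$ with
$I(\Phi)\le13n\sqrt r$ and a set $X$ with $\Pr[\Phi\in X]\ge1/2$, such
that $|A\bar x|\le4\sqrt r$ and $\Pr[\Phi=x]\le2^{-n/800}$ for all
$x\in X$.
\end{proposition}

\begin{proof}
Let $g,u$ be independent uniform points of $[-1,1]^n$, whose coordinates
are encoded by their binary expansions. Let $\pi=\pi(g)$ be the point of
the polytope $P=\ker A\cap[-1,1]^n$ nearest to $\frac nr g$, and let
$\Phi_i=1$ if and only if $u_i\le\pi_i$.

Put $S=\{i:|\pi_i|<1\}$. For almost every $g$, the derivative of $\pi$
is $\frac nr\Pi$, where $\Pi$ is the orthogonal projection onto the space
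of vectors in $\ker A$ supported on $S$. Its rank $d$ is at least
$|S|-r$. Moreover, $\pi$ is the gradient of the convex function
$g\mapsto\max_{v\in P}(\langle g,v\rangle-\frac r{2n}|v|^2)$. Hence, for
$i\ne j$ and with the other coordinates fixed, the map
$(g_i,g_j)\mapsto(\pi_i,\pi_j)$ has convex fibers. It is thus injective
on the set where its Jacobian is non-zero. As its values lie in
$[-1,1]^2$, the expectation of its Jacobian is at most $1$. Summing over
ordered pairs,
\[
\E[d^2-d]=\sum_{i\ne j}\E[\Pi_{ii}\Pi_{jj}-\Pi_{ij}^2]\le r^2 .
\]
So $\E d^2\le4r^2$, which gives $\E|S|\le3r$ and
$\E\sum_{i,j}|\Pi_{ij}|\le\E[|S|\sqrt d]\le(3r)^{3/2}$.

A threshold function of a binary expansion has total influence at most
$\sum_{j\ge1}2^{1-j}=2$. So the bits of $u$ contribute at most $2n$ to
$I(\Phi)$. By integration over thresholds, the sum of the expected
absolute changes of $\pi_i$ over the bits of $g_j$ is at most
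$4\E|\partial\pi_i/\partial g_j|$. Therefore,
\[
I(\Phi)\le2n+\frac{2n}{r}(3r)^{3/2}\le13n\sqrt r .
\]
Given $g$, the coordinates of $\bar\Phi$ are independent, and its mean
is $\pi\in\ker A$. So $\E|A\bar\Phi|^2\le\E|S|\le3r$, and
$\Pr[|A\bar\Phi|>4\sqrt r]\le3/16$.

It remains to discard the values of large probability. By duality,
$\max_{v\in P}\langle g,v\rangle$ is the $\ell_1$ distance from $g$ to
the row space of $A$. The $\ell_1$ ball of radius $2n$ in this space has
an $\frac n{10}$-net of size at most $41^r$, and $g$ lies in any fixed
$\ell_1$ ball of radius $n/5$ with probability at most
$(n/5)^n/n!\le(e/5)^n$. Thus the distance exceeds $n/10$ with
probability $1-o(1)$, and with probability $1-o(1)$,
\[
\langle g,\bar\Phi\rangle\ge\langle g,\pi\rangle-2|S|
\ge\frac n{10}-\frac r2-2|S|\ge\frac n{20}.
\]
For a fixed $x$, Hoeffding's inequality gives
$\Pr[\langle g,\bar x\rangle\ge n/20]\le e^{-n/800}$. At most
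$2^{n/800}$ points $x$ satisfy $\Pr[\Phi=x]>2^{-n/800}$, so $\Phi$
equals one of them with probability $o(1)$. We take $X$ to be the set of
the remaining points with $|A\bar x|\le4\sqrt r$.
\end{proof}

\section{Hypercontractive Measures}
\label{Sec:Measures}

To deduce Theorem~\ref{Thm:Main} from Theorem~\ref{Thm:Slab}, we need a
measure under which $|A\bar x|^2$ is about $n^{2/3}$ rather than $n$,
and whose log-Sobolev constant is nevertheless almost unchanged. We
first give a criterion for the second property, and then construct the
measure. The Sherrington-Kirkpatrick measure is treated last, by a
separate argument.

\subsection{A Criterion for the Log-Sobolev Inequality}

The proof of the following lemma combines two known tools: the
Bochner-type identity of Boudou, Caputo, Dai Pra, and Posta~\cite{BCDP},
and the entropic independence method of Anari et al.~\cite{AJKPV}. Its
hypothesis is a stronger form of the pairwise dependency condition of
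Chen et al.~\cite{CCCYZ}. We give the details because we need a constant
close to $1$.

\begin{lemma}\label{Lem:LSI}
Let $M$ be a positive semidefinite matrix with $M_{ii}\le\beta\le1/4$
for all $i$. Let $\nu$ be a measure of full support on $\{0,1\}^n$ such
that
\begin{equation}\label{Eq:Ratio}
\frac{\nu(x+e_i+e_j)\,\nu(x)}{\nu(x+e_i)\,\nu(x+e_j)}=1-M_{ij}
\qquad\mbox{whenever } i\ne j \mbox{ and } x_i=x_j=0 .
\end{equation}
Then $\Cov(\nu)\preceq\frac1{1-\beta}\diag(\Var_\nu x_i)$, and
$\lambda(\nu)\le(en)^{2\beta}$.
\end{lemma}

\begin{proof}
Expectations are with respect to $\nu$. A subscript $i$ in $\E_i$,
$\Var_i$, or $\Ent_i$ indicates conditioning on all the coordinates
except $x_i$.

\medskip\noindent\emph{The covariance.}
For $x_i=0$, let $c_i(x)=\nu(x+e_i)/\nu(x)$. Define
\[
L_if(x)=\begin{cases}
c_i(x)\,(f(x+e_i)-f(x)), & x_i=0,\\
f(x-e_i)-f(x), & x_i=1.
\end{cases}
\]
Then $\E_iL_if=0$, and $L=\sum_iL_i$ generates an irreducible Markov
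chain that is reversible with respect to $\nu$. Fix $i\ne j$ and $x$
with $x_i=x_j=0$. Put $a=f(x+e_i)-f(x)$, $b=f(x+e_j)-f(x)$,
$w=f(x+e_i+e_j)-f(x)-a-b$, and $q=1-M_{ij}>0$. The four points
$x,x+e_i,x+e_j,x+e_i+e_j$ contribute to $\E[L_if\cdot L_jf]$ the amount
$\nu(x)c_i(x)c_j(x)$ times
\[
ab-qa(b+w)-qb(a+w)+q(a+w)(b+w)=M_{ij}ab+qw^2 .
\]
Hence $\E[L_if\cdot L_jf]\ge M_{ij}\E[v_iv_j]$, where
$v_i=(1-x_i)L_if$. Since $M\succeq0$,
\[
\E(Lf)^2\ge\sum_i\E(L_if)^2+\E\langle v,Mv\rangle-\beta\,\E|v|^2
\ge(1-\beta)\sum_i\E(L_if)^2 .
\]
Given a function $g$, choose $f$ with $Lf=g-\E g$. By the
Cauchy-Schwarz inequality,
\[
\Var g=\sum_i\E[(g-\E_ig)L_if]
\le\Big(\sum_i\E\Var_ig\Big)^{1/2}
\Big(\frac{\Var g}{1-\beta}\Big)^{1/2}.
\]
Taking $g$ linear and using $\E\Var_i x_i\le\Var x_i$, we obtain the
bound on the covariance.

\medskip\noindent\emph{The entropy.}
Condition~(\ref{Eq:Ratio}) holds also for each tilted measure
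$\nu_h(x)\propto e^{\langle h,x\rangle}\nu(x)$. Let $\Lambda^*$ be the
Legendre transform of $h\mapsto\log\E e^{\langle h,x\rangle}$. Every
$m\in(0,1)^n$ is the mean of some $\nu_h$, and then
\[
\nabla^2\Lambda^*(m)=\Cov(\nu_h)^{-1}
\succeq(1-\beta)\diag\Big(\frac1{m_i(1-m_i)}\Big).
\]
The diagonal matrix is the Hessian of $\sum_i D(m_i\|p_i)$, where $p$ is
the mean of $\nu$ and $D$ is the binary relative entropy. Both this
function and $\Lambda^*$ vanish at $p$ together with their gradients, so
$\Lambda^*(m)\ge(1-\beta)\sum_iD(m_i\|p_i)$. If $f>0$, $\E f=1$, and $m$
is the mean of the measure $f\nu$, then $\Ent f\ge\Lambda^*(m)$ by the
variational formula. It follows that for all $f\ge0$,
\begin{equation}\label{Eq:EI}
\sum_i\Ent(\E[f\mid x_i])\le\frac1{1-\beta}\Ent f .
\end{equation}

Let $C_n$ be the least constant such that
$\Ent f\le C_n\sum_i\E\Ent_if$ for all $f\ge0$ and all measures on
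$\{0,1\}^n$ satisfying the hypothesis with the given $\beta$. Clearly
$C_1=1$. The hypothesis is preserved by conditioning on a coordinate. We
sum the identity $\Ent f=\Ent(\E[f\mid x_i])+\E\Ent(f\mid x_i)$ over
$i$, and use~(\ref{Eq:EI}), to get
\[
\Big(n-\frac1{1-\beta}\Big)\Ent f\le(n-1)\,C_{n-1}\sum_i\E\Ent_if .
\]
For $\beta\le1/4$ this implies $C_n\le(1+\frac{2\beta}{n-1})C_{n-1}$,
and thus $C_n\le(en)^{2\beta}$. Finally, on a two-point space with
weights $p$ and $1-p$, we have~\cite{DSC}
\[
\Ent(f^2)\le p(1-p)\frac{\log((1-p)/p)}{1-2p}\,(f(1)-f(0))^2
\le\frac12(f(1)-f(0))^2 .
\]
Hence $\lambda(\nu)\le C_n$.
\end{proof}

\subsection{A Polynomial Gap}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Assume that $n$ is large, and set
\[
k=\Big\lfloor\frac{n^{2/3}}{\log^2n}\Big\rfloor,\qquad
r=\lceil C_0k\log n\rceil,\qquad\beta=\frac{\epsilon}{8\log n}.
\]

\medskip\noindent\emph{The matrix.}
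Let $A$ be an $r\times n$ matrix with independent uniform entries
$\pm1/\sqrt r$, and denote its columns by $a_i$. With probability
$1-o(1)$:
\begin{itemize}
\item[(a)] $A$ is a $k$-isometry,
\item[(b)] $\langle a_i,a_j\rangle^2\le6(\log n)/r$ for all $i\ne j$, and
\item[(c)] $\|A^{T}w\|_1\ge\frac{n}{2\sqrt r}|w|$ for all $w\in\R^r$.
\end{itemize}
Property (a) was recalled in Section~\ref{Sec:Tight}, and (b) follows
from Hoeffding's inequality. For (c), Khinchine's inequality gives
$\E\|A^Tw\|_1\ge n|w|/\sqrt{3r}$, while symmetrization and the
contraction principle give
\[
\E\sup_{|w|\le1}\big(\E\|A^Tw\|_1-\|A^Tw\|_1\big)
\le2\,\E\Big|\sum_ia_i\Big|\le2\sqrt n=o(n/\sqrt r).
\]
The supremum is non-negative, so (c) follows by Markov's inequality. Fix
a matrix with all three properties.

\medskip\noindent\emph{The measure.}
Let $M=\beta A^TA$, let $K_{ij}=-\log(1-M_{ij})$ for all $i,j$, and
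define
\[
\mu(x)\propto\exp\Big(-\frac18\langle\bar x,K\bar x\rangle\Big).
\]
For $i\ne j$, the coefficient of $x_ix_j$ in the exponent is $-K_{ij}$,
so~(\ref{Eq:Ratio}) holds. By Lemma~\ref{Lem:LSI},
\[
\lambda(\mu)\le(en)^{2\beta}\le e^{\epsilon/2}\le1+\epsilon .
\]
As $K_{ij}=\sum_{l\ge1}M_{ij}^l/l$, the Schur product theorem shows that
$K\succeq0$. By Jensen's inequality, the normalizing constant of $\mu$
is at least $2^ne^{-\tr K/8}$. Since $\tr K\le2\beta n$, we get
\begin{equation}\label{Eq:MinEntropy}
\mu(x)\le2^{-n/2}\qquad\mbox{for all } x .
\end{equation}

\medskip\noindent\emph{The discrepancy of a typical point.}
Let $K^0$ be $K$ with its diagonal replaced by zeros, and let
$h=-\frac14K^0\bar x$. Under $\mu$, the conditional expectation of
$\bar x_i$ given the other coordinates is $\tanh h_i$. Hence,
\[
\sum_i\E_\mu[h_i\tanh h_i]=\E_\mu\langle h,\bar x\rangle
=\frac14\big(\tr K-\E_\mu\langle\bar x,K\bar x\rangle\big)\le n .
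\]
Since $|a|\le1+a\tanh a$ for all real $a$, it follows that
$\E_\mu\|K^0\bar x\|_1\le8n$.

The matrix $K^0-M$ has diagonal entries $-\beta$, and off-diagonal
entries of absolute value at most $M_{ij}^2$. By (b), the sum of the
squares of its entries is at most
$\beta^2n+36n^2(\log n)^2/r^2\le n$. By symmetry $\E_\mu\bar x=0$, and
by Lemma~\ref{Lem:LSI} the covariance matrix of $\bar x$ has norm at
most $2$. So $\E_\mu|(K^0-M)\bar x|^2\le2n$, and
$\E_\mu\|(K^0-M)\bar x\|_1\le2n$. We conclude that
$\E_\mu\|M\bar x\|_1\le10n$. Property (c), with $w=A\bar x$, now gives
\begin{equation}\label{Eq:Thin}
\E_\mu|A\bar x|\le\frac{20\sqrt r}{\beta}.
\end{equation}

\medskip\noindent\emph{Conclusion.}
Let $\Phi,R,\delta$ be as in the statement. We may assume that
$\delta\ge1/n$, as otherwise~(\ref{Eq:Robust}) follows from $R\ge1$. Put
$\rho=80\sqrt r/(\beta\delta)$ and
\[
X=\{x:\ |A\bar x|\le\rho,\ \Pr[\Phi=x]\le2^{-n/4}\}.
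\]
At most $2^{n/4}$ points violate the second condition. So
by~(\ref{Eq:MinEntropy}) and~(\ref{Eq:Thin}),
$\mu(X)\ge1-\delta/4-2^{-n/4}\ge1-\delta/2$, and therefore
$\Pr[\Phi\in X]\ge\delta/2$. We have $\rho\ge\sqrt k$ and
$\rho^2\le C_\epsilon\delta^{-2}n^{2/3}\log n$. Theorem~\ref{Thm:Slab},
with $\gamma=1/4$, yields
\[
R\ge c\min\Big(\delta^2\sqrt k,\frac{\delta^5n}{\rho^2}\Big)
\ge c_\epsilon\,\delta^7\frac{n^{1/3}}{\log n}.
\]

Finally, let $\Phi$ be a reduction of finite cost, and take $\delta=1$
and $R=\max(1,I(\Phi)/n)$. For large $n$ we get
$I(\Phi)/n\ge c_\epsilon n^{1/3}/\log n$. Since $I_\mu(x_i)=1$, the cost
of $\Phi$ is at least $\max_iI(\Phi_i)\ge I(\Phi)/n$.
\end{proof}

\begin{remark}\label{Rem:AC0}
A function computed by an unbounded fan-in AND/OR circuit of depth $d$
and size $S\ge2$ has total influence at most
$(C\log S)^{d-1}$~\cite{Boppana}. By~(\ref{Eq:Robust}), for each fixed
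$d$, the output of any such circuit with $n$ output bits and size at
most $\exp(n^{1/(4d)})$, on uniform inputs, is at total variation
distance $1-n^{-\Omega(1)}$ from $\mu$.
\end{remark}

\subsection{The Sherrington-Kirkpatrick Measure}

Here $\mu(x)\propto\exp(\frac\theta2\langle\bar x,J\bar x\rangle)$,
where $J$ is symmetric with zero diagonal, and its entries above the
diagonal are independent $N(0,1/n)$ variables. For $0<\theta<1/4$, the
following hold with probability $1-o(1)$:
\begin{itemize}
\item $\|J\|\le3$ and $\max_{i,j}|J_{ij}|\le n^{-1/3}$,
\item $\lambda(\mu)\le\lambda_0$, for a constant
$\lambda_0=\lambda_0(\theta)\ge1$ (Bauerschmidt and
Bodineau~\cite{BB}), and
\item $\log\big(2^{-n}\sum_xe^{\frac\theta2\langle\bar x,J\bar x\rangle}
\big)=(\theta^2/4+o(1))n$ (Aizenman, Lebowitz, and Ruelle~\cite{ALR}).
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{Prop:SK}]
Assume these three properties. The relative entropy of $\mu$ with
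respect to the uniform measure is non-negative, so the last property
gives $\E_\mu\langle\bar x,J\bar x\rangle\ge\theta n/3$.

Let $\Phi$ be a reduction of cost $R$, so that $I(\Phi_i)\le R$ for all
$i$. If $\|v\|_\infty\le1$, then $f=e^{\langle v,\bar x\rangle/2}$
satisfies $I_\mu(f)\le4|v|^2\E_\mu f^2$. As $\E_\mu\bar x=0$, Herbst's
argument gives
$\log\E_\mu e^{\langle v,\bar x\rangle}\le2\lambda_0|v|^2$. For an event
$B\subset\cube$, we take $v=\E[\bar\Phi\mid B]/(4\lambda_0)$ and apply
Jensen's inequality on $B$, obtaining
\begin{equation}\label{Eq:Herbst}
|\E[\bar\Phi\mid B]|^2\le8\lambda_0\log(1/\Pr[B]).
\end{equation}

Let $0<\eta<1$. By Friedgut's theorem~\cite{Friedgut}, each $\bar\Phi_i$
agrees with probability at least $1-\eta$ with a $\pm1$-valued function
$\psi_i$ of at most $m=2^{CR/\eta}$ bits. Thus
$\E|\psi-\bar\Phi|^2\le4\eta n$. Let $H$ be the set of bits used by more
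than $m/\eta$ of the functions $\psi_i$. Then $|H|\le\eta n$, and
by~(\ref{Eq:Herbst}),
\[
\E\big|\E[\psi\mid y_H]\big|^2\le16\lambda_0\eta n+8\eta n .
\]
Given $y_H$, each $\psi_i$ is independent of all but at most $m^2/\eta$
of the other $\psi_j$. Splitting $\E\langle\psi,J\psi\rangle$ into the
contributions of the conditional mean and of the conditional covariance,
we get
\[
\frac{\theta n}3\le\E\langle\bar\Phi,J\bar\Phi\rangle
\le12\sqrt\eta\,n+\E\langle\psi,J\psi\rangle
\le12\sqrt\eta\,n+72\lambda_0\eta n+\frac{m^2n^{2/3}}{\eta}.
\]
For a sufficiently small $\eta=\eta(\theta)$, this forces
$m^2\ge c\,n^{1/3}$ with $c=c(\theta)>0$. Hence $R\ge c_\theta\log n$.
\end{proof}

\section{Discussion}
\label{Sec:Discussion}

The reduction by binary expansions was introduced in~\cite{BKKKL} and
adapted to $\mu_p$ in~\cite{FK}. Keller~\cite{Keller} analyzed its
effect on the Fourier-Walsh coefficients, and pointed out that it gives
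weaker results when the extremal functions for the uniform measure lie
outside its range. That limitation concerns one particular map, whereas
Theorem~\ref{Thm:Main} applies to all maps. Reductions were later used
to transfer the entropy/influence conjecture~\cite{KMS} and the
Aaronson-Ambainis conjecture~\cite{GMNR} between measures, and local
samplers play a similar role in learning under graphical
models~\cite{FYYZ}. Other works on dependent
measures~\cite{KLMM,CCZ} prove influence inequalities directly, under
bounded degree or Dobrushin-type assumptions. Our result shows that a
log-Sobolev inequality alone does not provide a reduction of bounded
cost.

The closest lower bounds known to us are those of Lovett and
Viola~\cite{LV}, strengthened by Beck, Impagliazzo, and
Lovett~\cite{BIL}, for sampling good codes. They too play
hypercontractivity of the input against the entropy of the output. Their
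arguments use the large distance between codewords, which also rules out
a log-Sobolev inequality for the target. So these examples do not
separate $\kappa$ from $\lambda$. The additional property of the uniform
cube that we use is that the noise operator commutes with the
derivatives, and so controls their $\ell_1$ norms. For circuits, sampling
lower bounds with better distance than in Remark~\ref{Rem:AC0} are known
for codes~\cite{BIL}, and further hard distributions come from
extractors (see~\cite{BKMO} and its references). The point of the remark
is the nature of the target. The conditioning on frequently used input
bits in the proof of Proposition~\ref{Prop:SK} is a standard device of
this area~\cite{Viola}.

For maps on a finite cube, $I(\Phi)$ is a multiple of the average
stretch studied in~\cite{BCS,BS} for bijections onto sets of density
$1/2$. Our targets are concentrated on much smaller sets, and our
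results do not bear on that problem. Fast mixing for Ising measures with
a large negative eigenvalue was studied by Mikulincer and
Sohn~\cite{MS}.

Inequality~(\ref{Eq:Transfer}) is a discrete counterpart of the transfer
of functional inequalities by Lipschitz maps, as in Caffarelli's
theorem~\cite{Caffarelli} that strongly log-concave measures on $\R^n$
are Lipschitz images of the Gaussian measure. L\'opez-Rivera and
Shenfeld~\cite{LS} proved a one-dimensional discrete analogue, with a
Poisson process as the source. By~(\ref{Eq:Ratio})
and~\cite[Proposition~3.8]{CCCYZ}, the measure of Theorem~\ref{Thm:Main}
has a strongly log-concave generating polynomial. Hence, strongly
log-concave measures on $\{0,1\}^n$ need not admit reductions to the
uniform measure with dimension-free cost.

\medskip

We leave two questions open. The first is the order of the largest ratio
$\kappa(\mu)/\lambda(\mu)$ on $\{0,1\}^n$, which we have placed between
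$cn^{1/3}/\log n$ and $n+6$. The second is whether the term $n/\rho^2$
in Theorem~\ref{Thm:Slab} is needed when $\rho^2$ is a small multiple of
$n$. In our proof it arises because the noise rate has to be of order
$1/R$. If it can be removed, then the same construction, with more rows
in $A$, would give a ratio of $n^{1/2-o(1)}$.

\end{document}
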